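# Sharp Corruption Thresholds for Last-Iterate Convergence in Games with Conflicting Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Dong and Wang showed that in games with non-negative weighted regret, optimistic mirror descent (OMD) survives deviations of finite total size $C$. It converges to the set of Nash equilibria, and one of its first $O((1+C)/\epsilon^2)$ iterates is an $\epsilon$-equilibrium. We determine what corruption costs when every late iterate has to be good.

Consider deterministic algorithms that know neither $C$ nor $\epsilon$. A last-iterate bound of $O((1+C)^q/\epsilon^p)$ rounds, with a constant depending only on the size of the game, is achievable in games with non-negative regret of every size if and only if $1/p+1/q\le1$. In particular, the rate $1/\epsilon^2$ requires $C^2$ in place of $C$. The same frontier is attained in all finite games, by a centralized algorithm that is not computationally efficient. The constant must be exponential in the number of players, however small $C>0$ is. These lower bounds also hold in harmonic games when the corruption acts on the payoff feedback.

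For OMD itself, with smooth regularizers and a small constant learning rate, we find exactly which per-round deviation budgets guarantee convergence. They are the summable ones in games with non-negative weighted regret, the square-summable ones in harmonic games, and the vanishing ones in zero-sum polymatrix games.

## 1 Introduction

Players rarely follow a learning algorithm exactly. How much deviation can a convergence theorem absorb, and how long does it take before play settles for good?

For games with conflicting interest, a first answer was given by Zhou, Dong and Wang [ZDW25]. Their games with non-negative weighted regret include zero-sum polymatrix games and harmonic games. When the deviations have finite total size $C$, they prove that OMD converges to the Nash set and visits an $\epsilon$-equilibrium within $O((1+C)/\epsilon^2)$ rounds.

Two questions remain. The rate concerns one good iterate, and play may leave equilibrium afterwards. Can any algorithm achieve the same rate for all later iterates? Also, finite corruption is only shown to be sufficient for OMD. Is it necessary? In this work we answer both questions.

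**Table 1: Overview of results.** Here $b_t$ bounds the deviation in round $t$. Starred entries assume corrupted payoff feedback.

| | Zero-sum polymatrix | Harmonic | Non-negative (weighted) regret |
|---|---|---|---|
| OMD converges [ZDW25] | if $\sum b_t<\infty$ | if $\sum b_t<\infty$ | if $\sum b_t<\infty$ |
| OMD converges (ours) | iff $b_t\to0$ | iff $\sum b_t^2<\infty$ | iff $\sum b_t<\infty$ |
| Last-iterate bound in terms of $(1+C)/t$ (ours) | possible | impossible* | impossible |
| Last-iterate complexity $(1+C)^q/\epsilon^p$ (ours) | if $\frac1p+\frac1q\le1$ | iff $\frac1p+\frac1q\le1$* | iff $\frac1p+\frac1q\le1$ |

Our main result is the last row. The lower bound covers every deterministic algorithm, even one that pools the feedback of all players and has unlimited computing power. An algorithm of this kind attains the bound in every finite game. So, for these algorithms, non-negative regret gives no better last-iterate exponents than an arbitrary game does. It does not give a polynomial dependence on the number of players either, although it does for the best iterate.

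The obstruction is a *trap*: a region of very accurate approximate equilibria that contains no exact equilibrium. A fast algorithm can be led into a trap cheaply, and it cannot leave without risking a round far from equilibrium. Our upper bound uses a fixed-point argument to show that a simple consistency test exposes every trap in time.

Our second result is the second row. The three classes, which [ZDW25] treat by a single argument, have three different corruption thresholds.

## 2 Related Works

**Learning in games with non-negative regret and harmonic games.** Non-negative regret was introduced in [APFS22] and its weighted form in [ZDW25]. Harmonic games come from [CMOP11, APSV22]. Optimistic learning converges to their Nash set [LMP+24]. Under a regularity condition and without corruption, it does so at a linear, instance-dependent rate [LBA+26]. Equilibria can be computed in polynomial time under the Minty condition, although finding a Minty point can take exponentially many queries [AFSZ25]. These results do not bound the last iterate under corruption.

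**Last iterate versus best iterate.** Optimistic gradient descent has a uniform last-iterate rate in monotone games [COZ22]. Optimistic multiplicative weights has none, even in zero-sum games [CFG+24]. The closest lower bound for general algorithms that we know is [FMK+25], which gives a polynomial loss for uncoupled learning in zero-sum games with bandit feedback.

**Learning with corruptions.** Corrupted learning dynamics in games were introduced in [TIL24], which bounds regret. The first stage of our trap argument adapts an idea from attacks on bandit algorithms: a learner with small regret can be deceived at a cost comparable to that regret [LS19, BLKS21]. Our upper bound combines phased elimination and barycentric spanners [AK08] with an invariant in the spirit of essential sets of equilibria [KM86]. The treatment of vanishing deviations is a standard Lyapunov argument [Ben99].

## 3 Preliminaries

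**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\Delta(\cdot)$ for the probability simplex.

### 3.1 Normal-Form Game

Each player $i$ has a finite action set $A_i$ and a utility $u_i:A\to[-1,1]$, where $A=\prod_iA_i$. The *size* of the game is the list of the $|A_i|$. Utilities extend multilinearly to $X=\prod_i\Delta(A_i)$. The payoff field is $v=(v_i)_i$, with $v_i(x)=(u_i(a,x_{-i}))_{a\in A_i}$.

### 3.2 Solution Concepts

Define
$$\mathrm{Gap}(x)=\max_i\Big(\max_{a\in A_i}v_{i,a}(x)-\langle v_i(x),x_i\rangle\Big).$$
A profile is an $\epsilon$-equilibrium if its gap is at most $\epsilon$. A sequence converges to the Nash set exactly when its gap tends to zero. For any other field $f$, we define $\mathrm{Gap}_f$ by the same formula with $f$ in place of $v$.

### 3.3 Games with Conflicting Interest

**Definition 3.1.** A game is *harmonic* if there are weights $\mu_{i,b}>0$ with
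$$\sum_i\sum_{b\in A_i}\mu_{i,b}\big(u_i(b,a_{-i})-u_i(a)\big)=0\quad\text{for all }a\in A.$$

**Definition 3.2.** A game has *non-negative weighted regret* if there are weights $m_i>0$ such that every finite sequence $(x^t)$ in $X$ satisfies
$$\sum_im_i\max_{x_i}\sum_t\langle v_i(x^t),x_i-x_i^t\rangle\ge0.$$
It has *non-negative regret* if one can take all $m_i=1$.

Harmonic games have non-negative weighted regret [ZDW25]. A *zero-sum polymatrix game* is one in which the utilities add up to zero and each is a sum of two-player interactions. These games have non-negative regret [APFS22]. We use the following form of a known duality (see [AFSZ25]).

**Lemma 3.1.** *A game has non-negative weighted regret with weights $m$ if and only if some $x^*\in X$, called a Minty point, satisfies $\sum_im_i\langle v_i(x),x_i^*-x_i\rangle\ge0$ for all $x\in X$.*

## 4 No-regret Learning with Corruptions

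In round $t$ an algorithm recommends $x^t\in X$ and receives feedback $w^t$. We consider two models.

- **Deviation model** [ZDW25]. The players use $x^t+c^t\in X$, and $w^t=v(x^t+c^t)$. The round costs $\|c^t\|_1$.
- **Feedback model** (see [TIL24]). The vector $w^t$ is arbitrary. The round costs $\|w^t-v(x^t)\|_1$.

The corruption may depend on $x^t$, and the algorithm sees only $w^t$. Let $C_t$ be the total cost before round $t$. In both models, $\|w^t-v(x^t)\|_\infty$ is at most the cost of round $t$.

**OMD** [RS13]. Let $D_i$ be the Bregman divergence of a regularizer $R_i$, and put
$$P_i(g,w)=\arg\max_{x\in\Delta(A_i)}\{\langle w,x\rangle-D_i(x,g)\}.$$
Starting from any $x^0,g^0\in X$ and $w^0=v(x^0)$, OMD sets
$$x_i^t=P_i(g_i^{t-1},\eta w_i^{t-1}),\qquad g_i^t=P_i(g_i^{t-1},\eta w_i^t).$$

We call OMD *admissible* if each $R_i$ is $1$-strongly convex and $G$-smooth for some $G$, and $0<\eta\le1/(6L\sqrt\kappa)$. Here $L$ is a Lipschitz constant of $v$ and $\kappa=\max_im_i/\min_im_i$.

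## 5 The Corruption Threshold of OMD

**Definition 5.1.** A class of games *tolerates* a budget $(b_t)$ if $\mathrm{Gap}(x^t)\to0$ for every game in the class, every admissible OMD, every initialization, and all deviations with $\|c^t\|_1\le b_t$.

**Theorem 5.1.** *Let $(b_t)$ be any non-negative sequence.*

1. *Games with non-negative weighted regret tolerate it if and only if $\sum_tb_t<\infty$.*
2. *Harmonic games tolerate it if and only if $\sum_tb_t^2<\infty$.*
3. *Zero-sum polymatrix games tolerate it if and only if $b_t\to0$.*

*In each case one fixed game witnesses necessity, for all budgets and all admissible regularizers and learning rates. In case 1 this game has non-negative regret and only one player deviates.*

Sufficiency in case 1 is due to [ZDW25]. Harmonic games tolerate more because all actions of a player earn nearly the same payoff near an equilibrium. A deviation then increases the Bregman distance to the Minty point only at second order. The proof also gives the following.

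**Theorem 5.2.** *For admissible OMD in the deviation model:*

1. *In a harmonic game, $\sum_{t\le T}\mathrm{Gap}(x^t)^2=O\big(1+\sum_{t\le T}\|c^t\|^2\big)$, with a constant depending on the game, $G$ and $\eta$.*
2. *In a game with non-negative weighted regret and finitely many Nash equilibria, $x^t$ converges to one of them whenever $c^t\to0$.*

The second part extends the pointwise convergence theorem of [ZDW25] from summable to vanishing deviations.

## 6 Last-Iterate Complexity with Corruptions

In this section an *algorithm* is any deterministic rule that maps the past feedback of all players to the next recommendation. It knows the size of the game. It is not given the utilities, the corruption level or a target accuracy.

**Definition 6.1.** An algorithm has *last-iterate complexity* $T(\epsilon,C)$ on a class of games if $\mathrm{Gap}(x^t)\le\epsilon$ for every game in the class, every corruption, every $\epsilon\in(0,1]$ and every round $t\ge T(\epsilon,C_t)$.

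A pair $(p,q)$ is *achievable* on a class if, for each size, some algorithm has complexity $K(1+C)^q/\epsilon^p$ on the games of that size. The constant $K$ may depend on the size.

**Theorem 6.1.** *For $p,q\ge1$, the following are equivalent.*

1. *$1/p+1/q\le1$.*
2. *$(p,q)$ is achievable on games with non-negative regret in the deviation model.*
3. *$(p,q)$ is achievable on harmonic games in the feedback model.*
4. *$(p,q)$ is achievable on all finite games in both models.*

*More precisely, for each $p>1$, Algorithm 1 has last-iterate complexity $O_p\big(|A|(\epsilon^{-p}+C^{p/(p-1)})\big)$ on all finite games in both models.*

The number of players in the lower bound depends on $(p,q)$. Algorithm 1, given in Appendix D, is centralized and not computationally efficient. Its role is to show that the lower bound is exact.

The best-iterate bound of [ZDW25] is a function of the average corruption $(1+C)/t$. For the last iterate, no such function exists, however slowly it is allowed to decay.

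**Theorem 6.2.** *Consider the guarantee*
$$\mathrm{Gap}(x^t)\le\omega\big((1+C_t)/t\big)\quad\text{for all }t,$$
*where $\omega$ is non-decreasing, depends only on the size of the game, and tends to $0$ at $0$.*

1. *No algorithm has such a guarantee on eight-player harmonic games in the feedback model, or on nine-player games with non-negative regret in the deviation model.*
2. *On zero-sum polymatrix games, an uncoupled algorithm has one in both models.*

Finally, the factor $|A|$ in Theorem 6.1 cannot be replaced by a polynomial in the number of players. This holds even if the corruption is known to be tiny.

**Theorem 6.3.** *Fix $p\ge1$ and $C_0\in(0,1]$, and let $n$ be even and sufficiently large. Consider either of the following classes:*

- *harmonic games with $n$ two-action players, in the feedback model;*
- *games with non-negative regret that have $n$ two-action players and one player with $2n+1$ actions, in the deviation model.*

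*Suppose an algorithm has last-iterate complexity $K/\epsilon^p$ on the class whenever the total corruption is at most $C_0$. Then*
$$K\ge\exp\Big(\frac{n-2}{512(p+1)}\Big).$$

Corruption is the cause of this exponential cost. Along a segment, $v$ is a polynomial of degree at most $n$. With exact feedback, $n+1$ recommendations arbitrarily close to the best profile so far therefore determine $v$ at any chosen point. An algorithm can then simulate OMD while staying near its best iterate, which gives $p=2$ with $K$ polynomial in $n$ for games with non-negative regret.

## 7 Conclusion and Future Directions

We determined the corruption threshold of OMD in three classes of games. We also found the exact trade-off between accuracy and corruption for last-iterate convergence under non-negative regret. That condition controls the best iterate well, but its last-iterate exponents are those of general games.

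Our lower bounds concern guarantees for every round. They do not bound the expected gap of a randomized algorithm in a single round. We do not know whether uncoupled algorithms can reach the frontier $1/p+1/q=1$. We also do not know the frontier for harmonic games in the deviation model.

## References

- [AFSZ25] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.
- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- [APFS22] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On last-iterate convergence beyond zero-sum games. ICML 2022.
- [APSV22] J. Abdou, N. Pnevmatikos, M. Scarsini, X. Venel. Decomposition of games: some strategic considerations. *Math. Oper. Res.*, 2022.
- [Ben99] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
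- [BLKS21] I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS 2021.
- [CFG+24] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. NeurIPS 2024.
- [CMOP11] O. Candogan, I. Menache, A. Ozdaglar, P. Parrilo. Flows and decompositions of games: harmonic and potential games. *Math. Oper. Res.*, 2011.
- [COZ22] Y. Cai, A. Oikonomou, W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228.
- [FMK+25] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. ICML 2025.
- [KM86] E. Kohlberg, J.-F. Mertens. On the strategic stability of equilibria. *Econometrica*, 1986.
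- [LBA+26] J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono, J. Ziani. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560.
- [LMP+24] D. Legacci, P. Mertikopoulos, C. Papadimitriou, G. Piliouras, B. Pradelski. No-regret learning in harmonic games: extrapolation in the face of conflicting interests. arXiv:2412.20203.
- [LS19] F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML 2019.
- [RS13] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT 2013.
- [TIL24] T. Tsuchiya, S. Ito, H. Luo. Corrupted learning dynamics in games. arXiv preprint, 2024.
- [ZDW25] N. Zhou, J. Dong, B. Wang. Pointwise convergence in games with conflicting interest. arXiv:2505.15454.

## Appendix A: Games with Conflicting Interest

**Proof of Lemma 3.1.** If $x^*$ exists, use it as the comparator in Definition 3.2.

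Conversely, write $W(x^*,x)=\sum_im_i\langle v_i(x),x_i^*-x_i\rangle$. Sequences of pure profiles show that $\max_{x^*}\mathbb E_{a\sim\pi}W(x^*,a)\ge0$ for every rational distribution $\pi$ on $A$, hence for every distribution. As $W$ is affine in $x^*$, the minimax theorem gives one $x^*$ with $W(x^*,a)\ge0$ for all $a$. Finally, $W(x^*,x)=\mathbb E_{a\sim x}W(x^*,a)$. ∎

### A.1 Binary games

Suppose every player has actions $\pm1$, and let $z_i\in[-1,1]$ be the mean action of player $i$. We specify a game by multi-affine functions $F_i(z_{-i})$, with $u_i=z_iF_i$. Player $i$ observes $(F_i,-F_i)$, and its best deviation gains $|F_i|-z_iF_i$.

We call the game *centered* if
$$\sum_i(z_i-z_i^*)F_i(z)\equiv0$$
for some $z^*$ with all $|z_i^*|<1$. A centered game is harmonic, with $\mu_{i,\pm1}=(1\pm z_i^*)/2$. It also has non-negative regret, with Minty point $z^*$.

### A.2 The jammer

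Let $\Gamma$ be a centered binary game with all $|F_i|\le1/2$. For $\nu\in\{0,1\}$, the game $\Gamma[\nu]$ has one more player, the *jammer*. Its idle action pays it $0$. For each $i$ and $\sigma=\pm1$, it has an action that pays it $-1$ and adds $\nu\sigma/2$ to $F_i$.

Let $j(x)$ be the probability that the jammer is not idle. Let $J(x)$ be the expected addition to $F$ when $\nu=1$.

**Lemma A.1.**

1. *$\Gamma[\nu]$ has non-negative regret.*
2. *$j(x)\le\mathrm{Gap}_{\Gamma[\nu]}(x)$ and $\mathrm{Gap}_\Gamma(z)\le2\,\mathrm{Gap}_{\Gamma[\nu]}(x)$.*
3. *Let $\lambda\in[0,1]$ and $2\|e\|_1\le1-(1-\lambda)j(x)$. In $\Gamma[1]$, a deviation of the jammer of cost at most $2\lambda j(x)+4\|e\|_1$ makes the binary players observe $F(z)+(1-\lambda)J(x)+e$.*

*Proof.* (1) Use the comparator $(z^*,\text{idle})$. A non-idle action gives the jammer regret $1$. It changes the regret of one other player by at most $|z_i^*-z_i|/2\le1$.

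(2) The jammer gains $j(x)$ by idling. Its actions change the gain of player $i$ by at most $2|J_i(x)|\le j(x)$.

(3) Move a fraction $\lambda$ of each non-idle probability to the idle action. Then, for each $i$, move probability $2|e_i|$ from the idle action to $(i,\operatorname{sign}e_i)$. ∎

The jammer's own feedback never changes.

**Convention.** In the feedback model we omit the jammer, so that $\Gamma[\nu]=\Gamma$ and $j=J=0$. Parts 2 and 3 remain true, with the error $e$ added directly. Each lower bound in Appendix C is therefore proved for both models at once.

### A.3 Pairs with a stake

A *pair* consists of two binary players with means $Z=(z,z')$. It has a *center* $Z^*=(z^*,0)$ with $|z^*|\le3/4$. It also has a *stake* $\phi$, a multi-affine function of the players outside the pair. Its payoffs are
$$(F,F')=\phi\cdot(z',\,z^*-z).$$

Since $(z-z^*)F+z'F'=0$, any game made of pairs is centered. The gains of the two players add up to
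$$|F|+|F'|-z^*F\ge\tfrac14|\phi|\,\|Z-Z^*\|_1.$$
By Lemma A.1(2), every pair therefore satisfies
$$|\phi|\,\|Z-Z^*\|_1\le16\,\mathrm{Gap}_{\Gamma[\nu]}(x).\tag{1}$$

## Appendix B: Analysis for OMD

### B.1 Sufficiency in Theorem 5.1, and Theorem 5.2

Normalize $1\le m_i\le\kappa$, let $x^*$ be a Minty point, and set $c^0=0$. Define
$$V_{x^*}(x,g)=\sum_im_iD_i(x_i^*,g_i)+\tfrac18\|x-g\|^2,$$
$$\Psi_t=V_{x^*}(x^t,g^t)+\tfrac18\|c^t\|^2,\qquad r_t^2=\|x^t-g^t\|^2+\|x^t-g^{t-1}\|^2.$$

**Lemma B.1.** *Both $\mathrm{Gap}(x^t)$ and $\mathrm{Gap}(x^t+c^t)$ are $O(r_t+\|c^t\|)$, and*
$$\Psi_t\le\Psi_{t-1}-\tfrac18r_t^2+\tfrac14\|c^t\|^2-\eta\sum_im_i\langle w_i^t,c_i^t\rangle.\tag{2}$$

*Proof.* Optimality of $g_i^t$ gives, for all $x_i$,
$$\langle w_i^t,x_i-g_i^t\rangle\le(\sqrt2G/\eta)\|g_i^t-g_i^{t-1}\|.$$
This bounds $\mathrm{Gap}(x^t+c^t)$. The bound on $\mathrm{Gap}(x^t)$ follows because the gap is Lipschitz.

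The three-point inequality for the two proximal steps, together with Young's inequality, gives the usual estimate
$$\begin{aligned}\eta\langle w_i^t,x_i^*-x_i^t\rangle\le{}&D_i(x_i^*,g_i^{t-1})-D_i(x_i^*,g_i^t)+\eta^2\|w_i^t-w_i^{t-1}\|^2\\&-\tfrac14\|x_i^t-g_i^t\|^2-\tfrac12\|x_i^t-g_i^{t-1}\|^2.\end{aligned}$$
Multiply by $m_i$ and sum over $i$. By the Minty inequality at $x^t+c^t$, the left side is at least $\eta\sum_im_i\langle w_i^t,c_i^t\rangle$. Since $4\kappa\eta^2L^2\le1/8$,
$$\kappa\eta^2\|w^t-w^{t-1}\|^2\le\tfrac18\big(\|x^t-g^{t-1}\|^2+\|g^{t-1}-x^{t-1}\|^2+\|c^t\|^2+\|c^{t-1}\|^2\big).$$
Rearranging gives (2). ∎

**Summable deviations.** The last two terms of (2) are $O(\|c^t\|)$. Hence $\sum_tr_t^2<\infty$, and the gap tends to zero.

**Harmonic games.** At any $x$, the numbers $u_i(b,x_{-i})-u_i(x)$ are at most $\mathrm{Gap}(x)$, and their $\mu$-weighted sum is zero. So they are all $O(\mathrm{Gap}(x))$ in absolute value. The entries of $c_i^t$ sum to zero, so
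$$|\langle w_i^t,c_i^t\rangle|=O\big(\mathrm{Gap}(x^t+c^t)\,\|c^t\|\big)=O\big(r_t\|c^t\|+\|c^t\|^2\big).$$
By Young's inequality, (2) becomes $\Psi_t\le\Psi_{t-1}-r_t^2/16+O(\|c^t\|^2)$. Summing proves Theorem 5.2(1), and with it sufficiency in Theorem 5.1(2).

**Vanishing deviations.** Let $M$ be the uncorrupted OMD map on states $s=(x,g)$. It is continuous. If $c^t\to0$, the states $s_t=(x^t,g^t)$ satisfy $\|s_{t+1}-Ms_t\|\to0$. Let $\mathcal E=\{(x,x):x\text{ is Nash}\}$, a set of fixed points of $M$.

By (2), $V_{x^*}(Ms)\le V_{x^*}(s)$. Equality forces $r=0$, so $Ms=(g,g)$ and $g$ is Nash. It then also forces $x=g$. So the decrease is strict outside $\mathcal E$.

If $\mathcal E$ is finite, put $V=V_{x^*}$. In a zero-sum polymatrix game, $\langle v(x)-v(x'),x-x'\rangle=0$, so every Nash equilibrium is a Minty point for $m=1$. In that case let $V$ be the minimum of $V_{x^*}$ over Nash equilibria $x^*$. In both cases $V$ is continuous, decreases strictly under $M$ outside $\mathcal E$, and takes finitely many values on $\mathcal E$.

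Take a level $\ell\notin V(\mathcal E)$. By compactness, $V\circ M$ stays a positive amount below $\ell$ on $\{V\le\ell\}$. So for large $t$, $V(s_t)\le\ell$ implies $V(s_{t+1})\le\ell$. Such levels are dense, so $V(s_t)$ converges.

Every limit point $s$ then satisfies $V(Ms)=V(s)$ and lies in $\mathcal E$. Consequently $\|s_{t+1}-s_t\|\to0$, and $s_t$ converges when $\mathcal E$ is finite. This proves sufficiency in Theorem 5.1(3), and Theorem 5.2(2). ∎

### B.2 Necessity in Theorem 5.1

For a binary player, view $R_i$ as a function of $z$. Let $Q_i:I_i\to[-1,1]$ be the inverse of $R_i'-R_i'(0)$. It is increasing and bi-Lipschitz on the compact interval $I_i$, and $Q_i(0)=0$. If the player observes $f_i^t$ in place of $F_i(z^t)$, OMD reads
$$y_i^t=[y_i^{t-1}+\eta f_i^t],\qquad z_i^{t+1}=Q_i\big([y_i^t+\eta f_i^t]\big),$$
where $[\cdot]$ denotes clipping to $I_i$.

Consider the four-player game
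$$F(z)=\tfrac14z_4\,(z_2z_3,\ z_1z_3,\ -2z_1z_2,\ 0).\tag{3}$$
This is the vector field of Euler's rigid body, scaled by the fourth player. It is centered at $0$, so $\mathrm{Gap}\ge\|F\|_1/4$.

**Lemma B.2.** *Let $\beta_t\ge0$ with $\sum_t\beta_t=\infty$. In game (3), from any initialization, there are errors $e^t$ such that OMD with $f^t=F(z^t)+e^t$ has $\limsup_t\mathrm{Gap}(z^t)>0$. Each $e^t$ has at most one nonzero entry, of size at most $\beta_t$.*

*Proof.* While $F_i=0$, the errors can move $y_i$ exactly to any point of $I_i$ in finitely many rounds. After one more round without error, $z_i=Q_i(y_i)$. We use this to repeat the following cycle.

1. Move $z_4$ to $0$, which makes the whole field vanish.
2. Move $(z_1,z_2,z_3)$ to $(0,0,1)$.
3. Move $z_4$ to $1$. The field remains zero because $z_1=z_2=0$.
4. Give player 1 one positive error. Then wait, without errors, until the first round $\tau$ in which $\max(z_1,z_2)\ge\rho$ or $z_3<1/2$.

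Here $\rho\in(0,1)$ is a constant chosen below.

While we wait, $z_1,z_2,F_1,F_2$ are non-negative and $F_1+F_2\ge(z_1+z_2)/8$. So $y_1$ and $y_2$ do not decrease, and $y_1>0$ makes $y_2$ grow at a rate bounded below. Hence $\tau$ is finite.

In these rounds we also have
$$|F_3|=z_1z_2/2\le\rho(z_1+z_2)/4\le2\rho(F_1+F_2).$$
Neither $y_1$ nor $y_2$ is clipped before round $\tau-1$, since the next recommendation would then equal $1$. So $\eta(F_1+F_2)$ sums to at most $|I_1|+|I_2|$ over the rounds before $\tau-1$. Round $\tau-1$ enters $z_3^\tau$ twice. Therefore the argument of $Q_3$ in round $\tau$ has fallen by at most $2\rho(|I_1|+|I_2|+2\eta)$.

Choose $\rho$ so small that this implies $z_3^\tau\ge1/2$. Then $\max(z_1^\tau,z_2^\tau)\ge\rho$, so $\mathrm{Gap}(z^\tau)\ge\rho/32$. The same $\rho$ works in every cycle. ∎

We may assume $b_t\le1$, since truncation preserves the failure of each of the three conditions.

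**Case 1.** Add a jammer to game (3), with $\nu=1$, and initialize it at the idle action. Its recommendation remains idle. By Lemma A.1(3), it can produce the errors of Lemma B.2 with $\beta_t=b_t/4$.

**Case 2.** Add binary players $5,\dots,9$ to game (3). Set
$$F_5=\dots=F_8=0,\qquad F_9=-\tfrac14\sum_{i\le4}z_iz_{i+4},$$
and add $z_{i+4}z_9/4$ to $F_i$ for $i\le4$. The game is still centered at $0$, so it is harmonic.

Initialize players $5,\dots,8$ at $0$, where their recommendations remain. In round $t$, player 9 deviates by at most $b_t/2$, so that its mean has absolute value at least $b_t/2$. A deviation of at most $b_t/2$ by player $i+4$ then produces any error of size at most $b_t^2/16$ in $F_i$. Apply Lemma B.2 with $\beta_t=b_t^2/16$.

In cases 1 and 2, the gains of players $1,\dots,4$ at the recommended profile are the same as in game (3).

**Case 3.** Take matching pennies, $F=(z_2,-z_1)$. Suppose $b_t\ge\beta$ infinitely often, where $0<\beta\le1/2$. Wait without corruption until the state is very close to the equilibrium and $b_t\ge\beta$. Then increase the mean of player 1 by $\beta$ for one round. The next recommendation of player 2 is close to $Q_2([-2\eta\beta])\ne0$, so the gap exceeds a fixed positive constant. Repeating this completes the proof of Theorem 5.1. ∎

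## Appendix C: Lower Bounds for All Algorithms

### C.1 The trap

Fix $k\ge1$ and $h\in(0,1/4]$. We use pairs $0,1,\dots,k+2$, with $Z_i=(z_i,z_i')$, and write $\ell_i=z_i-3/4$.

In the game $\Gamma^0$, pairs $1,\dots,k+2$ have stake $1$ and center $(3/4,0)$. Pair $0$ has stake $0$.

In the games $\Gamma^\pm$, pairs $1,\dots,k+2$ have center $(0,0)$ and stakes
$$\phi_i=\ell_{i+1}\ \ (1\le i<k),\qquad\phi_k=\ell_{k+1}+\ell_{k+2},\qquad\phi_{k+1}=\ell_1+h,\qquad\phi_{k+2}=\ell_1-h.$$
Pair $0$ has center $(\pm1/2,0)$ and stake $\phi_0=\ell_1\cdots\ell_k$.

Scale all three games by one constant, depending only on $k$, so that their fields $F^0,F^\pm$ have $\ell_1$ norm at most $1/4$. Write $\mathrm{Gap}_0$ and $\mathrm{Gap}_\pm$ for the gaps in $\Gamma^0[0]$ and $\Gamma^\pm[1]$. The trap is
$$\mathcal T=\{x:\|Z_i\|_1\ge1/4\text{ for }i=1,\dots,k+2\}.$$

**Lemma C.1.** *There are $K_1,\gamma>0$, depending only on $k$, such that:*

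1. *$\|F^\pm-F^0\|_1\le K_1(h+\mathrm{Gap}_0)$ everywhere.*
2. *On $\mathcal T$, $h\le K_1\mathrm{Gap}_+$ and $\|F^+-F^-\|_1\le K_1\mathrm{Gap}_+^k$.*
3. *Outside $\mathcal T$, $\max(\mathrm{Gap}_+,\mathrm{Gap}_-)\ge\gamma$.*

*Proof.* (1) By (1), each $Z_i$ with $i\ge1$ is within $O(\mathrm{Gap}_0)$ of $(3/4,0)$. So $F^0=O(\mathrm{Gap}_0)$, and all stakes of $\Gamma^\pm$ are $O(h+\mathrm{Gap}_0)$.

(2) On $\mathcal T$, inequality (1) gives $|\phi_i|=O(\mathrm{Gap}_+)$ for all $i\ge1$. The sum and difference of $\phi_{k+1}$ and $\phi_{k+2}$ bound $\ell_1$ and $h$. The stakes $\phi_1,\dots,\phi_{k-1}$ bound $\ell_2,\dots,\ell_k$. Finally, $\|F^+-F^-\|_1$ is a constant multiple of $|\phi_0|$.

(3) Suppose both gaps are below $\gamma$ and $\|Z_i\|_1<1/4$ for some $i\ge1$. Then $\ell_i<-1/2$. Since $h$ and all the $\ell$'s are at most $1/4$, each of $\phi_1,\dots,\phi_{k+2}$ that contains $\ell_i$ is below $-1/4$. For small $\gamma$, inequality (1) shows that the pairs with these stakes also have $\|Z\|_1<1/4$.

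This property passes from pair $i$ to pair $i-1$ for $2\le i\le k$. It passes from pair $1$ to pairs $k+1$ and $k+2$, and from either of those to pair $k$. So it holds for all of them, and $|\phi_0|\ge2^{-k}$. By (1), $Z_0$ is within $O(\gamma)$ of both $(1/2,0)$ and $(-1/2,0)$. This is impossible for small $\gamma$. ∎

### C.2 Three runs

Fix an algorithm and a large $T$, and set $h=1/T$. We compare three runs.

**Run 0** takes place in $\Gamma^0[0]$, without corruption.

**Runs $+$ and $-$** take place in $\Gamma^+[1]$ and $\Gamma^-[1]$. In rounds $t\le T$, both reproduce the feedback of run 0. For this we use Lemma A.1(3) with $\lambda=1$ and $e=F^0-F^\pm$. By Lemmas A.1(2) and C.1(1), the cost is at most
$$B_T=K_2\Big(1+\sum_{t\le T}\mathrm{Gap}_0(x^t)\Big),$$
where $K_2$ depends only on $k$.

After round $T$, run $+$ is uncorrupted. We write $x^t$ for its recommendations. Run $-$ reproduces the feedback of run $+$ for as long as $x^t\in\mathcal T$, using $\lambda=0$ and $e=F^+-F^-$. By Lemmas A.1(2) and C.1(2), this is possible when $\mathrm{Gap}_+(x^t)$ is small. It costs at most $4K_1\mathrm{Gap}_+(x^t)^k$ in round $t$.

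**Lemma C.2.** *The following cannot both hold.*

- *(a) For all $t>T$, $\mathrm{Gap}_+(x^t)$ is below a sufficiently small constant depending only on $k$. Moreover, $\mathrm{Gap}_+(x^t)\to0$.*
- *(b) $\mathrm{Gap}_-(x^t)<\gamma$ for every $t>T$ such that $x^s\in\mathcal T$ for all $T<s<t$.*

*Proof.* By induction and Lemma C.1(3), they imply $x^t\in\mathcal T$ for all $t>T$. Then $\mathrm{Gap}_+(x^t)\ge h/K_1$ for all such $t$, contrary to (a). ∎

In the situation of (b), runs $+$ and $-$ have received the same feedback before round $t$. So $x^t$ is also the recommendation in run $-$, and the algorithm's guarantee for that run applies to it.

**Proof of Theorem 6.2(1).** Take $k=1$, which gives eight binary players. The guarantee in run 0 gives $\mathrm{Gap}_0(x^t)\to0$, so $B_T=o(T)$.

In run $+$, for $t>T$,
$$\mathrm{Gap}_+(x^t)\le\omega\big((1+B_T)/t\big)\le\gamma_T,\qquad\text{where }\gamma_T=\omega\big((1+B_T)/T\big).$$
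Since $\gamma_T\to0$, statement (a) holds for large $T$.

In the situation of (b), run $-$ has
$$(1+C_t)/t\le(1+B_T)/T+4K_1\gamma_T.$$
The right side tends to zero as $T\to\infty$, so (b) also holds for large $T$. This contradicts Lemma C.2. ∎

**Proof that 2 or 3 implies 1 in Theorem 6.1.** Suppose $(p,q)$ is achievable and $1/p+1/q>1$. Increasing $p$ weakens the guarantee, so we may assume $p>1$. Put
$$\theta=q(1-1/p)<1,\qquad\alpha=(1-\theta)/p>0,$$
and fix $k>1/\alpha$. Take the algorithm for the resulting game size.

Run 0 has $\mathrm{Gap}_0(x^t)=O(t^{-1/p})$, so $B_T=O(T^{1-1/p})$. Hence, for large $T$, any run with $C_t\le B_T+1$ has, in round $t>T$, a gap of
$$O\big((T^\theta/t)^{1/p}\big)=O(t^{-\alpha}).\tag{4}$$
The constant does not depend on $T$. This gives (a).

The cost of run $-$ after round $T$ is $O(\sum_{t>T}t^{-k\alpha})$, which is at most $1$ for large $T$. So (4) also applies to run $-$ and gives (b). This contradicts Lemma C.2. ∎

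### C.3 Proof of Theorem 6.3

Write $n=2m+2$. Suppose that $K\le e^{m/(256(p+1))}$; we may assume $K\ge1$. Set
$$\gamma=2^{-12},\quad T=\lceil K/\gamma^p\rceil,\quad\lambda=\frac{C_0}{8T},\quad\delta=\frac{\lambda}{2m},\quad T'=\lceil K(1024/\delta)^p\rceil.$$
Then $T=O(K)$ and $T<T'=O(K^{p+1}m^p)$. With $\zeta=e^{-m/128}$, for large $m$ we have
$$T(m+1)\zeta\le\lambda/2,\qquad T'\zeta\le C_0.\tag{5}$$

**The games.** Given $s\in\{\pm1\}^m$, we define $\Gamma^\pm$ on pairs $0,\dots,m$. Pair $i\ge1$ has center $(s_i/2,0)$, and pair $0$ has center $(\pm1/2,0)$. Let $a_l$ be the random action of the first player of pair $l$, and put
$$\pi_i(x)=\Pr\Big[\sum_{l\ge1,\ l\ne i}s_la_l\ge m/8\Big],\qquad\pi_0(x)=\Pr\Big[\sum_{l\ge1}s_la_l\ge3m/8\Big].$$
The stakes are $\phi_i=(\delta+\pi_i)/8$ for $i\ge1$, and $\phi_0=\pi_0/8$. All entries of $F^\pm$ lie in $[-1/2,1/2]$. Write $\mathrm{Gap}_\pm$ for the gaps in $\Gamma^\pm[1]$. The trap is
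$$\mathcal T=\Big\{x:\sum_{l\ge1}s_lz_l\le m/4\Big\}.$$

**Inside the trap.** Some $i\ge1$ has $|z_i-s_i/2|\ge1/4$. Hoeffding's inequality gives $\pi_0\le\zeta$. So, by (1),
$$\mathrm{Gap}_+\ge\delta/512,\qquad\|F^+-F^-\|_1\le\zeta/8.\tag{6}$$

**Outside the trap.** We claim that one of the two gaps exceeds $\gamma$. Suppose neither does. For large $m$, Hoeffding's inequality gives $\pi_i\ge1/2$ for all $i\ge1$. By (1), each of these pairs is within $1/16$ of its center. Thus $\sum_ls_lz_l\ge7m/16$, and so $\pi_0\ge1/2$ for large $m$. By (1) again, $Z_0$ is within $1/16$ of both of its possible centers, which is impossible.

**The first $T$ rounds.** Run the algorithm with the binary players observing $(1-\lambda)J(x^t)$. The resulting $x^1,\dots,x^T$ do not depend on $s$. For uniformly random $s$, Hoeffding's inequality gives $\mathbb E_s\pi_i(x^t)\le\zeta$ for all $i\ge0$. By (5), we can fix $s$ with
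$$\sum_{t\le T}\sum_{i\ge0}\pi_i(x^t)\le\lambda/2.$$
Every pair is within $5/2$ of its center in $\ell_1$ norm. Hence, for $t\le T$,
$$2\|F^\pm(x^t)\|_1\le m\delta+\sum_{i\ge0}\pi_i(x^t)\le\lambda.$$
Lemma A.1(3), with $e=-F^\pm$, therefore produces this feedback in both games. The total cost is at most $4\lambda T=C_0/2$.

**Rounds $T<t\le T'$.** Leave the run in $\Gamma^+[1]$ uncorrupted. Its gap is at most $\gamma$ in these rounds. In $\Gamma^-[1]$, reproduce its feedback for as long as $x^t\in\mathcal T$. By Lemma A.1, (5) and (6), this is possible and costs at most $T'\zeta/2\le C_0/2$.

Both runs stay within the budget $C_0$. So both gaps are at most $\gamma$ up to and including a first exit from $\mathcal T$. By the claim above, there is no exit.

Then (6) gives $\mathrm{Gap}_+(x^{T'})\ge\delta/512$, whereas the guarantee gives $\mathrm{Gap}_+(x^{T'})\le\delta/1024$. This is a contradiction. ∎

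## Appendix D: Upper Bounds

### D.1 All finite games

Let $\chi(x)\in\mathbb R^A$ be the product distribution of $x$. The field $v(x)$ is a linear function of $\chi(x)$.

For a nonempty compact $U\subseteq X$, choose points $\xi_1,\dots,\xi_d\in U$ whose images form a basis of $\operatorname{span}\chi(U)$ with maximal absolute determinant. Then $d\le|A|$. By Cramer's rule, every $x\in U$ satisfies
$$\chi(x)=\sum_l\alpha_l(x)\chi(\xi_l),\qquad|\alpha_l(x)|\le1,$$
with continuous coefficients $\alpha_l$.

The procedure $\mathrm{Estimate}(U,N)$ recommends each $\xi_l$ for $N$ rounds and computes its average feedback $\bar w_l$. It returns the field $f(x)=\sum_l\alpha_l(x)\bar w_l$ on $U$. This field satisfies
$$\sup_U\|f-v\|_\infty\le\frac{\text{corruption cost during the procedure}}{N}.\tag{7}$$

**Algorithm 1.** Let $\delta_k=2^{-k}$ and $N_k=\lceil2^{pk}\rceil$. Start with $U_0=X$ and $f_0=0$. In epoch $k=1,2,\dots$:

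1. Set $S_k=U_{k-1}$ and $f_k=\mathrm{Estimate}(S_k,N_k)$.
2. If $\sup_{S_k}\|f_k-f_{k-1}\|_\infty>\delta_k$, restart: set $S_k=X$ and $f_k=\mathrm{Estimate}(X,N_k)$.
3. Set $U_k=\{x\in S_k:\mathrm{Gap}_{f_k}(x)\le2\delta_k\}$.

Early corruption may eliminate true equilibria. The danger is that the algorithm runs out of candidates only much later. The next lemma shows that this cannot happen, whatever the feedback.

**Lemma D.1.** *Let $f$ be any continuous field on $X$ with $\|f-f_k\|_\infty\le\delta_k$ on $U_k$. Then $\mathrm{Gap}_f$ has a zero in $U_k$. In particular, $U_k$ is nonempty.*

*Proof.* Every continuous field $f$ has a point of zero gap in $X$. This is Brouwer's theorem for the map that sends $x$ to the projection of $x+f(x)$ onto $X$. It proves the case $k=0$.

Let $k\ge1$. By Tietze's theorem, extend $f_k$ continuously to $X$. Also extend $(f-f_k)|_{U_k}$ to a continuous field $e$ on $X$ with $\|e\|_\infty\le\delta_k$, taking $e=0$ if $U_k$ is empty. Put $\tilde f=f_k+e$.

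We first show that $\mathrm{Gap}_{\tilde f}$ has a zero $x\in S_k$. After a restart, $S_k=X$ and Brouwer's theorem applies. Otherwise $\|\tilde f-f_{k-1}\|_\infty\le2\delta_k=\delta_{k-1}$ on $U_{k-1}=S_k$, and the induction hypothesis applies.

At this point, $\mathrm{Gap}_{f_k}(x)\le2\|e(x)\|_\infty\le2\delta_k$. So $x\in U_k$, where $\tilde f=f$. ∎

**Completion of the proof of Theorem 6.1.** Call epoch $k$ *accurate* if its corruption cost is at most $N_k\delta_k/3$. Suppose epochs $k-1$ and $k$ are both accurate.

By (7), on $U_{k-1}$ the field $f_{k-1}$ is within $2\delta_k/3$ of $v$. The estimate made in step 1 of epoch $k$ is within $\delta_k/3$ of $v$ there. So epoch $k$ does not restart. All its recommendations lie in $U_{k-1}$, where
$$\mathrm{Gap}\le2\delta_{k-1}+4\delta_k/3\le6\delta_k.$$

Now fix a round $t$, lying in epoch $k$, and let $C=C_t$. Later corruption does not affect $x^t$, so we may assume there is none. Epochs $k-1$ and $k$ are then accurate if $2^{(p-1)(k-1)}\ge3C$.

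The first $k$ epochs last at most $2|A|\sum_{l\le k}N_l\le8|A|2^{pk}$ rounds, so $2^{pk}\ge t/(8|A|)$. Suppose that
$$t\ge8|A|\max\big\{(6/\epsilon)^p,\ 2^p(3C)^{p/(p-1)}\big\}.$$
Then $k\ge2$, both epochs are accurate, and $\mathrm{Gap}(x^t)\le6\delta_k\le\epsilon$. This is the stated complexity.

If $1/p+1/q\le1$, then $p>1$ and $q\ge p/(p-1)$. So statement 1 implies statement 4, which implies statements 2 and 3. Each of these implies statement 1 by Appendix C.2. ∎

### D.2 Proof of Theorem 6.2(2)

We use the following result of [COZ22]. Suppose $-v$ is monotone and $L$-Lipschitz, and run uncorrupted Euclidean OMD with $\eta<1/(2L)$ from any $(x^0,g^0)$. After $N$ steps the gap is $O(N^{-1/2})$, with a constant depending only on $\eta$, $L$ and the diameter of $X$. This applies to zero-sum polymatrix games.

Take one $L$ for all games of the given size, and let $\eta=1/(4L)$. For $k\ge0$, recommend the $k$-th OMD iterate in rounds $2^k,\dots,2^{k+1}-1$, and update with the average feedback of those rounds. Each player uses only its own feedback.

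Let $t$ lie in block $k$, and let $1\le N\le k$. The average feedback in each of the preceding $N$ blocks has error $O(2^NC_t/t)$. The uncorrupted update is $2$-Lipschitz in the norm $\max(\|x\|,\|g\|)$. Comparing with an uncorrupted run started $N$ blocks earlier gives
$$\mathrm{Gap}(x^t)=O\big(N^{-1/2}+4^NC_t/t\big).$$

Put $\delta=(1+C_t)/t$. When $\delta\le1/16$, choose $N=\lfloor\frac14\log_2(1/\delta)\rfloor$. This gives $\mathrm{Gap}(x^t)=O\big(1/\sqrt{\log(1/\delta)}\big)$. For larger $\delta$, use $\mathrm{Gap}\le2$. ∎
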